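# The Sharp Regret Constant of Decentralized Fictitious Play in Near-Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $N$-agent game within distance $\delta$ of a potential game, fictitious play and its decentralized version (DFP) are known to return infinitely often to the vicinity of the $N\delta$-Nash equilibria. We show that the best possible constant is $N-1$. A corrected potential bounds the long-run average of the agents' total regret by $(N-1)\delta$. Conversely, any division of this total among the agents can be sustained forever, to any accuracy, over every admissible time-varying network. In particular, one agent can carry all of it. For payoffs in $[0,1]$, the worst-case persistent equilibrium error is exactly $\min\{(N-1)\delta,\,1-1/N\}$, so distance $1/N$ from a potential game guarantees no more than an arbitrary game does.

## I. Introduction

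In a potential game, one function records the gain from every unilateral deviation [1], and fictitious play (FP) approaches the Nash equilibria [2]. In a near-potential game, such a function records each gain up to an error $\delta$ [3]. A maximizer of the function is then a pure $\delta$-Nash equilibrium, however many agents there are.

The guarantees for learning are weaker. Candogan, Ozdaglar and Parrilo [3] showed that the potential eventually rises under FP whenever some agent can gain more than $N\delta+\epsilon$. Hence the $(N\delta+\epsilon)$-equilibria are visited infinitely often, and the potential ends up no lower than its minimum over the $N\delta$-equilibria. Aydın, Arefizadeh and Eksin [4] proved the same for DFP, in which agents learn each other's empirical frequencies through a time-varying network. Guarantees for mirror descent in near-potential games are given in [5].

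The factor $N$ comes from two steps in these proofs. The errors of all agents are added, and the sum is compared with the regret of a single agent. We ask whether this can really happen: can the small errors of many agents accumulate on one agent and stay there? The question matters for large games, where the distance to a potential game can shrink with $N$ [6] without $N\delta$ becoming small. We know of no earlier improvement of the constant, and of no lower bound that grows with $N$.

We find that the first step loses exactly $\delta$ and the second loses nothing. Adding the agents' average deviation to the potential replaces $N$ by $N-1$ (Lemma 2 and Theorem 1). We then construct a game in which one agent's regret stays near $(N-1)\delta$ while all the others have almost none (Theorem 2). This determines the worst case for normalized payoffs (Corollary 1) and all sustainable regret vectors (Corollary 2).

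The upper bound refines the potential argument of [2]–[4]. The construction borrows from Conitzer [7] and Goldberg, Savani, Sørensen and Ventre [8], who showed that the worst-case error of two-player FP in general games is $1/2$. In particular, a cyclic chase in geometrically growing blocks appears in [8]. Our additions are a potential that moves every agent's regret onto one agent, and a timing mechanism that keeps $N$ agents synchronized despite estimation errors.

## II. Near-Potential Games

There are $N\ge2$ agents, with a common action set $\mathcal A$ of size $K$ and utilities $u_i:\mathcal A^N\to\mathbb R$. Functions on $\mathcal A^N$ are extended multilinearly to mixed profiles. The regret of agent $i$ and the total regret at a profile $x$ are
$$R_i(x)=\max_{b\in\mathcal A}u_i(b,x_{-i})-u_i(x),\qquad R(x)=\sum_iR_i(x).$$
The set of $\epsilon$-Nash equilibria is $\Delta_\epsilon=\{x:\max_iR_i(x)\le\epsilon\}$.

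**Definition 1 (Near-potential game [3]).** The game is $\delta$-near-potential, with potential $u:\mathcal A^N\to\mathbb R$, if for all $i$, $a$ and $a_i'$,
$$\big|(u_i-u)(a_i',a_{-i})-(u_i-u)(a)\big|\le\delta .$$

The result of [3], [4] is that the empirical frequencies converge to $C_{N\delta}$, where
$$C_\epsilon=\{x:u(x)\ge\min_{y\in\Delta_\epsilon}u(y)\}.$$
We use a slightly different function.

**Definition 2 (Corrected potential).** Let
$$h_i(a)=(u_i-u)(a)-\min_b\,(u_i-u)(b,a_{-i})\in[0,\delta].$$
The corrected potential is $V=u+\frac1N\sum_ih_i$.

Note that $u\le V\le u+\delta$. A deviation by agent $i$ changes $u_i$ and $u+h_i$ by the same amount.

## III. Decentralized Fictitious Play

Agent $i$ plays a strategy $\sigma_{i,t}$ in round $t$, and its empirical frequency is $f_{i,t}=\frac1t\sum_{s\le t}\sigma_{i,s}$. It holds an estimate $\upsilon^i_{j,t}$ of each $f_{j,t}$, with $\upsilon^i_{i,t}=f_{i,t}$. The DFP updates are
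$$\upsilon^i_{j,t+1}=\sum_lw^i_{jl,t}\,\upsilon^l_{j,t}\quad(j\ne i),\qquad
\sigma_{i,t+1}\in\arg\max_{\sigma_i}u_i(\sigma_i,\upsilon^i_{-i,t}).$$
The first-round strategies, the initial estimates and the tie-breaking are arbitrary. A run is *warm-started* if the strategies of finitely many initial rounds are prescribed.

We keep the network conditions of [4], [9] throughout.

**Assumption 1.** For some $T_B$, the edges that appear in every window of $T_B$ consecutive rounds form a strongly connected graph.

**Assumption 2.** For $j\ne i$, the weights $w^i_{jl,t}$ sum to one over $l$. They are at least $\eta>0$ when $l$ is $i$ or a current neighbor of $i$, and zero otherwise.

The next lemma is a variant of the tracking bound in [10]. It is proved in the Appendix.

**Lemma 1.** *Whatever strategies are played, $\|\upsilon^i_{j,t}-f_{j,t}\|_1=O(1/t)$. If agent $j$ plays an action $q$ in round 1 and never again, then $t\,\upsilon^i_{j,t}(q)\to1$. Both rates depend only on $N$, $T_B$ and $\eta$.*

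Call a strategy a *$\xi$-best response* if every action in its support is within $\xi$ of optimal. By Lemma 1, $\sigma_{i,t+1}$ is an $O(1/t)$-best response to $f_{-i,t}$. All results below also hold for standard FP, where the estimates are exact.

## IV. Convergence of DFP with the Constant $N-1$

### A. Convergence

**Lemma 2.** *In a $\delta$-near-potential game, every DFP run, warm-started or not, satisfies*
$$V(f_{t+1})-V(f_t)\ge\frac{R(f_t)-(N-1)\delta}{t+1}-O(t^{-2}).\tag{1}$$

*Proof.* Write $f=f_t$ and $f^j=(\sigma_{j,t+1},f_{-j})$. By multilinearity, the left side of (1) is $S/(t+1)+O(t^{-2})$, where
$$S=\sum_j\big[V(f^j)-V(f)\big]=\sum_j\big[u(f^j)-u(f)\big]+\frac1N\sum_{i,j}h_i(f^j)-\sum_ih_i(f).$$
Agent $j$ plays an $O(1/t)$-best response, so
$$u(f^j)-u(f)\ge R_j(f)-h_j(f^j)+h_j(f)-O(1/t).$$
On substitution, the terms $h_j(f)$ cancel. Dropping the nonnegative terms $h_i(f^j)$ with $i\ne j$ leaves
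$$S\ge R(f)-\Big(1-\frac1N\Big)\sum_jh_j(f^j)-O(1/t).$$
Since $h_j\le\delta$, this proves (1). ∎

**Theorem 1.** *In a $\delta$-near-potential game, every DFP run, warm-started or not, satisfies*
$$\sum_{t\le T}\frac{R(f_t)}{t+1}\le(N-1)\delta\log T+O(1),\tag{2}$$
$$\liminf_{t\to\infty}V(f_t)\ge\min_{y\in\Delta_{(N-1)\delta}}V(y).\tag{3}$$
*In particular, for every $\epsilon>0$, the set $\Delta_{(N-1)\delta+\epsilon}$ is visited infinitely often.*

*Proof.* Summing (1) gives (2), because $V$ is bounded. The last claim follows from (2).

Let $v$ be smaller than the right side of (3). On the compact set $\{V\le v\}$, the function $R-(N-1)\delta$ has a positive lower bound. So, for large $t$, each step from this set raises $V$ by at least $c/t$ for some $c>0$, and every stay in the set ends. A re-entry at time $t$ lands at a value of at least $v-O(1/t)$, after which $V$ rises again. Thus $\liminf V(f_t)\ge v$. ∎

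**Remark 1.** Few actions give a smaller bound. For any strategy $\sigma_i$, we have $h_i(\sigma_i,f_{-i})-h_i(f)\le\delta(1-\langle\sigma_i,f_i\rangle)$. The computation of Lemma 2, applied to $u-\frac\delta2\sum_i\|f_i\|_2^2$, then gives
$$S\ge R(f)-\delta\sum_i(1-\|f_i\|_2^2)-O(1/t).$$
Hence (2) also holds with $N(1-1/K)$ in place of $N-1$. A matching example needs at least $N$ actions.

### B. A threshold rule

The dependence on $N$ is caused by agents who keep moving for small gains. It disappears under the familiar device of ignoring small improvements.

**Proposition 1.** *Modify DFP so that agent $i$ plays $f_{i,t}$ whenever $R_i(f_{i,t},\upsilon^i_{-i,t})\le\delta$. In a $\delta$-near-potential game, $\limsup_tR_i(f_t)\le\delta$ for every $i$.*

*Proof.* Whether or not agent $i$ best-responds, $u(f^i)-u(f)\ge(R_i(f)-\delta)^+-O(1/t)$. Since $u$ is bounded, $\sum_t(R_i(f_t)-\delta)^+/t<\infty$. The numerator changes by $O(1/t)$ per round, so it tends to zero. ∎

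## V. A Game That Attains the Bound

### A. Construction

Set $\delta=1$ and $n=N-1$, and call agents $2,\dots,N$ *runners*. The idea is to make all agents advance together around a long cycle of actions. In a profile drawn from their empirical frequencies, each agent is then in front with probability about $1/N$. The agent in front receives a private prize of $1$. If that agent is agent 1, everybody also receives a common prize of almost $n$, and this common prize is the potential.

Agent 1 gains almost $N$ from being in front, so its regret is about $N-1$. A runner who takes the lead gains $1$, but in one case out of $n$ it displaces agent 1 and loses almost $n$. The runners therefore have almost no regret, yet they keep advancing.

To make this precise, let $1/\theta$ be a large integer and put
$$\lambda=\theta^7,\quad W=\theta^{-8},\quad K=\theta^{-9},\quad \mu=\frac{\theta^9}{(1-\theta)n},\quad\omega=(1-\theta)\Big(n-\frac\mu\lambda\Big).$$
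In logarithmic time, $\lambda$ will be the time spent on each action and $\mu$ the lag of agent 1. Estimates in $\theta$ have constants depending only on $N$.

The action set is $\mathbb Z_K$, with differences represented in $(-K/2,K/2]$. Define
$$A_d(a)=\mathbf 1\{a_j-a_1\notin[d,W]\text{ for all }j\ge2\},\qquad d=1,2,$$
$$B^j_d(a)=\mathbf 1\{a_j-a_l\in[d,W]\text{ for all }l\ne j\},\qquad d=0,1.$$
The potential and the utilities are
$$\begin{aligned}
u&=\omega A_2,\\
u_1&=u+(1-\theta)A_1+\theta\big(1-|a_1-a_2|/W\big)^+,\\
u_j&=u+(1-\theta)B^j_1+\theta B^j_0\qquad(j\ge2).
\end{aligned}\tag{4}$$
Each $u_i-u$ lies in $[0,1]$. So the game is $1$-near-potential, with payoffs in $[0,N]$.

For piecewise constant strategies $s_i(\tau)$, $\tau\in\mathbb R$, let
$$x_i(\tau)=\int_{-\infty}^\tau e^{\tau'-\tau}s_i(\tau')\,d\tau'.$$
The *reference history* is defined for $\tau\le0$. For each integer $b\le0$, the runners adopt action $b\bmod K$ at time $(b-\frac12)\lambda$, and agent 1 adopts it $\mu$ later. Let $\bar f=x(0)$.

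The following lemma is proved in the Appendix.

**Lemma 3.** *Let $\theta$ be small enough. Suppose that play follows the reference history up to time $0$, and that each $s_i(\tau)$ with $\tau>0$ is a $\lambda^2$-best response to $x_{-i}(\tau)$. Then, at every $\tau\ge0$, each of $A_d(x)$ and $B_d^j(x)$ equals $1/N+O(\theta)$, and*
$$\max_bu_1(b,x_{-1})=N+O(\theta),\qquad\max_bu_j(b,x_{-j})=1+O(\theta)\quad(j\ge2).$$

### B. Sharpness

**Theorem 2.** *Let $N\ge2$, $\delta>0$ and $0<\gamma<1$. There are a $\delta$-near-potential game with payoffs in $[0,N\delta]$, a profile $\bar f$ and a number $\xi>0$ with the following property. Suppose that $t_0\ge1/\xi$, that $\|f_{t_0}-\bar f\|_1\le\xi$, and that each $\sigma_{i,t+1}$ with $t\ge t_0$ is a $\xi$-best response to $f_{-i,t}$. Then, for all $t\ge t_0$,*
$$|R_1(f_t)-(N-1)\delta|\le\gamma\delta,\qquad R_j(f_t)\le\gamma\delta\quad(j\ge2),\tag{5}$$
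$$u(f_t)\le\min_{y\in\Delta_{(N-1-\gamma)\delta}}u(y)-\gamma\delta/4.\tag{6}$$

*Proof.* By scaling we may take $\delta=1$ and use the game (4). Continue the reference history by setting $s_i(\tau)=\sigma_{i,t+1}$ when $t<t_0e^\tau\le t+1$. Then $\|x(\tau)-f_t\|_1=O(\xi)$, so Lemma 3 applies once $\xi$ is small relative to $\lambda^2$.

Since $\omega=N-1+O(\theta)$, the lemma gives $u_i(f_t)=1+O(\theta)$ for every $i$. Together with the best-response values in the lemma, this proves (5) for small $\theta$.

Now let $y\in\Delta_{N-1-\gamma}$. A uniformly random action of agent 1 gives $A_1=A_2=1$ with probability at least $1-nW/K=1-n\theta$. Agent 1 can therefore secure $N-O(\theta)$, which forces $u_1(y)\ge1+\gamma-O(\theta)$. As $u_1\le NA_2+\theta$, we get
$$A_2(y)\ge(1+\gamma)/N-O(\theta).$$
Hence $u(y)-u(f_t)\ge\omega\gamma/N-O(\theta)\ge\gamma/4$ for small $\theta$. ∎

By Lemma 1, the hypotheses hold for DFP after a sufficiently long warm start at $\bar f$, for every admissible network and tie-breaking rule. They also survive small perturbations of the payoffs. Thus the constant in (2) is optimal. Moreover, for each $c<N-1$, there are runs that stay a positive distance from both $\Delta_{c\delta}$ and $C_{c\delta}$.

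**Corollary 1.** *Over all $\delta$-near-potential $N$-agent games with payoffs in $[0,1]$, and all warm-started DFP runs,*
$$\sup\ \liminf_{t\to\infty}\ \max_iR_i(f_t)=\min\Big\{(N-1)\delta,\ 1-\frac1N\Big\}.$$

*Proof.* The lower bound is Theorem 2 with $\min\{\delta,1/N\}$ in place of $\delta$. Theorem 1 gives the upper bound $(N-1)\delta$.

The other upper bound holds in every game, by the argument of [7]. For $s<t$, the product measure $f_{-i,t}$ dominates $(s/t)^{N-1}f_{-i,s}$. So $\sigma_{i,s+1}$ loses at most $1-(s/t)^{N-1}+O(1/s)$ against $f_{-i,t}$. Averaging over $s$ gives $R_i(f_t)\le1-1/N+o(1)$. ∎

If the range of the potential is unrestricted, no warm start is needed, and the regret can be divided arbitrarily.

**Corollary 2.** *Fix $N$, $T_B$, $\eta$, $\delta>0$ and a vector $r\in[0,\infty)^N$. The following are equivalent.*

1. *$\sum_ir_i\le(N-1)\delta$.*
2. *For every $\gamma>0$, there are a $\delta$-near-potential game and pure first-round actions such that every DFP run from these actions satisfies $\limsup_t|R_i(f_t)-r_i|\le\gamma$ for all $i$.*

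*Proof.* The second statement implies the first by (2). The converse has two steps.

*Dividing the regret.* The case $r=0$ is trivial. For each $i$ with $r_i>0$, take the game of Theorem 2 with parameter $r_i/(N-1)$ and with agent $i$ in the role of agent 1. Let the agents play these games simultaneously, and add the payoffs. The resulting utilities have the form $u+g_i\in[0,N\delta]$ with $g_i\in[0,\delta]$.

Regrets add across components, and a $\xi$-best response in the sum is a $\xi$-best response in each component. So there are $\bar f$ and $\xi$ for which the hypotheses of Theorem 2 imply $|R_i(f_t)-r_i|\le\gamma$ for all $i$.

*Removing the warm start.* Give each agent two new actions, $p$ and $q$. In evaluating $u$ and the $g_l$, treat either new action of agent $i$ as the mixed strategy $\bar f_i$. Add to the potential, and hence to every utility, the term
$$\sum_i\Big[\beta\,\mathbf 1\{a_i=p\}\big(T\,\mathbf 1\{a_{i+1}=q\}-1\big)-\Lambda\,\mathbf 1\{a_i=q\}\Big].$$
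Here agent indices are cyclic, $\beta=3N\delta/\zeta$ for a small $\zeta\in(0,\frac12)$, $T$ is large, and $\Lambda>\beta T+N\delta$. The game is still $\delta$-near-potential.

Let everybody play $q$ in round 1. This action is strictly dominated, so it is never played again. By Lemma 1, there is a $t_1$ independent of $T$ such that $|t\,\upsilon^i_{i+1,t}(q)-1|\le\zeta/4$ for $t\ge t_1$.

The advantage of $p$ over any original action is within $N\delta$ of $\beta(T\upsilon^i_{i+1,t}(q)-1)$. So $p$ is the unique best response for $t_1\le t\le(1-\zeta)T$, and is not a best response for $t\ge(1+\zeta)T$.

Put $t_0=\lceil(1+\zeta)T\rceil$, and replace $p$ and $q$ by $\bar f_i$ in the frequencies. At time $t_0$, the resulting profile is within $O(\zeta+t_1/T)$ of $\bar f$. Afterwards the agents play $O(1/t)$-best responses to it in the original game. The first step therefore applies when $\zeta$ is small and $T$ is large. The frequencies of $p$ and $q$ tend to zero, so the added term does not affect the limiting regrets. ∎

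**Remark 2.** One question is left open. For the uncorrected potential, (3) gives only
$$\liminf_tu(f_t)\ge\min_{y\in\Delta_{(N-1)\delta}}u(y)-\delta.$$
Convergence to $C_{c\delta}$ holds for $c=N$ by [3], [4], and can fail for every $c<N-1$ by (6). We have not decided the range $N-1\le c<N$.

## VI. Conclusion

Under DFP in a $\delta$-near-potential game, the logarithmic time average of total regret is at most $(N-1)\delta$. This is the only constraint on the regrets that can persist, and one agent may bear the whole amount. Uniform guarantees for large populations therefore require $\delta=o(1/N)$, unless agents ignore small gains as in Proposition 1.

## Appendix

### A. Proof of Lemma 1

Unrolling the update expresses $\upsilon^i_{j,t}$ as an expectation over a walk that starts at $i$ and moves backward in time according to the weights. If the walk first reaches $j$ at time $s$, it returns $f_{j,s}$. If it never does, it returns an initial estimate.

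In any $D=NT_B$ steps, the walk reaches $j$ with probability at least $\eta^D$, by waiting for each edge of a fixed path. So the delay $t-s$ has a geometric tail, and the initial estimates have exponentially small weight. The first claim follows from $\|f_{j,s}-f_{j,t}\|_1\le2(t-s)/t$. The second follows from $tf_{j,s}(q)=t/s$, which tends to one for each fixed delay and is at most $1+t-s$. ∎

### B. Proof of Lemma 3

Put $\kappa=\theta^{12}$, and label the actions played by integers rather than residues. We prove the following for all $k\ge0$.

> **H(k).** There are times $(\tau_b)_{b\le k}$ with $|\tau_b-\tau_{b-1}-\lambda|\le\theta^9$ such that, up to time $\tau_k+\lambda/2$, play is as follows. Each runner switches from $b-1$ to $b$ within $[\tau_b,\tau_b+\kappa]$. Agent 1 does so within $[\tau_b+\mu-2\kappa,\ \tau_b+\mu+2\kappa]$. During such an interval the agent uses only $b-1$ and $b$, and it then plays $b$ until its next interval.

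The reference history gives H(0). Assume H(k), and let $I=[\tau_k+0.5\lambda,\ \tau_k+1.6\lambda]$. On $I$, call an action *allowed* if it is $k$, or if it is $k+1$ and the time is at least $\tau_k+0.9\lambda$.

Fix $\tau\in I$ such that only allowed actions have been played in $I$ so far. Steps 1–3 show that every other action is then suboptimal by more than $2\lambda^2$. Since $x$ is continuous, it follows that only allowed actions are played throughout $I$.

Let $m_l(b)$ be the weight of label $b$ in $x_l(\tau)$, and set
$$F_l(b)=\sum_{c\le b}m_l(c),\qquad G_i(b)=\prod_{l\ne i}F_l(b).$$
Let $\ell_l(b)$ be the time agent $l$ has spent on $b$ so far, weighted by probability. By H(k),
$$m_l(b)=O(\lambda),\qquad F_l(b)=F_1(b)+O(\lambda)\qquad\text{for all }b,\tag{7}$$
$$m_l(b)=\ell_l(b)+O(\lambda^2)\qquad\text{for }b\ge k-1.\tag{8}$$
Labels below $k-W/8$ have total weight at most $e^{-1/(9\theta)}$. This is smaller than every power of $\theta$, and we suppress payoff errors of that size.

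**Step 1: runners use only $k$ and $k+1$.** For $|b-k|\le W/3$, runner $j$ earns
$$U_j(b)=(1-\theta)G_j(b-1)+\theta G_j(b)+\omega\sum_{c\ge b-1}m_1(c)\prod_{l\ne1,j}F_l(c+1).$$
The increment $D_j(b)=U_j(b+1)-U_j(b)$ equals
$$(1-\theta)[G_j(b)-G_j(b-1)]+\theta[G_j(b+1)-G_j(b)]-\omega\,m_1(b-1)\prod_{l\ne1,j}F_l(b).\tag{9}$$

*Earlier actions.* Let $b\le k-1$ and $\rho=e^{\tau_{b+1}-\tau}$. By H(k), $F_l(b)=\rho(1+O(\lambda))$, and both $m_l(b)$ and $m_l(b-1)$ equal $\rho\lambda(1+O(\theta^2))$. Since $\omega=(1-\theta)n+O(\theta^2)$, the first and third terms of (9) cancel up to $O(\theta^2\lambda\rho^n)$.

The second term is at least $\theta\lambda\rho^n/3$, because agent 1 has spent at least $0.49\lambda$ on $b+1$. Thus $D_j(b)>0$ for $b\le k-1$, and $D_j(k-1)\ge\theta\lambda/4$.

*Later actions.* By (8) and (9),
$$D_j(k+1)=(1-\theta)\sum_{l\ne j}\ell_l(k+1)-\omega\,\ell_1(k)+O(\lambda^2).$$
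Before time $\tau_k+0.9\lambda$, the sum vanishes and $\ell_1(k)\ge0.49\lambda$. Afterwards, each summand is at most $0.7\lambda$ and $\ell_1(k)\ge0.89\lambda$. In both cases $D_j(k+1)\le-\lambda/10$. Also $D_j(k+2)\le0$, and $U_j(b)=1$ for $b\ge k+3$. In particular, $U_j(k+1)\ge1+\lambda/10$.

*Distant actions.* Suppose $b$ is at cyclic distance more than $W/3$ from $k$. Among the labels $c\in[k-W/8,k+1]$ of agent 1, those with $b-c\in[0,W]$ form a terminal segment, possibly empty. On this segment $b-c\ge2$, so $u=0$ and $u_j\le1$.

The remaining labels form an initial segment $J$, of weight $\pi$ say, on which $u_j=u$. By (7), their contribution is at most
$$\omega\sum_{c\in J}m_1(c)\big(F_1(c-1)^{n-1}+O(\lambda)\big)\le\omega\big(\pi^n/n+O(\lambda)\pi\big)\le\pi,$$
since $\omega\le(1-\theta)n$. So $b$ earns at most $1$, and loses at least $\lambda/10$ to $k+1$.

**Step 2: agent 1 uses only $k$ and $k+1$.** Let $Q(b)$ be the expectation of $(1-|b-a_2|/W)^+$. For $|b-k|\le W/3$, agent 1 earns
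$$U_1(b)=\omega G_1(b+1)+(1-\theta)G_1(b)+\theta Q(b).$$

Take $b=k-z$ with $1\le z\le W/3$. By H(k), $F_2(k-z)/F_2(k)\le e^{-z\lambda/3}$. Since $G_1(k)\ge1/2$, this gives
$$G_1(k)-G_1(b)\ge\min\{1,z\lambda\}/8.$$
The term $\theta Q$ changes by at most $\theta z/W\le\theta\min\{1,z\lambda\}$. Hence $b$ loses at least $\lambda/10$ to $k$.

Action $k+1$ gives $A_1=A_2=1$. Every action outside $[k-W/3,k+1]$ is at least one step farther than $k+1$ from each label in $[k-W/8,k+1]$. Such an action therefore loses at least $\theta/W=\theta^9$ to $k+1$.

All the margins in Steps 1 and 2 exceed $2\lambda^2=2\theta^{14}$.

**Step 3: the length of block $k$.** By (8) and (9), the advantage of $k+1$ over $k$ for agent $i$ is $L_i+O(\lambda^2)$, where
$$L_j=\sum_{l\ne j}\big[(1-\theta)\ell_l(k)+\theta\,\ell_l(k+1)\big]-\omega\,\ell_1(k-1)\qquad(j\ge2),\tag{10}$$
$$L_1=(1-\theta)\Big(\sum_{j\ge2}\ell_j(k+1)-n\mu\Big).\tag{11}$$
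For (11) we used $Q(k+1)-Q(k)=(2m_2(k+1)-1)/W$ and $\theta/W=(1-\theta)n\mu$.

Until somebody plays $k+1$, we have $L_1=-\theta^9$ and
$$L_j=(1-\theta)\big(n(\tau-\tau_k)-\mu\big)-\omega(\tau_k-\tau_{k-1})+O(\kappa).\tag{12}$$
This is below $-\lambda/20$ up to time $\tau_k+0.9\lambda$, which completes the proof that only allowed actions are played. It would exceed $\lambda/20$ at time $\tau_k+1.1\lambda$. So a runner starts using $k+1$ at some first time $\tau_{k+1}$ between these two, and at that time its $L_j$ is $O(\lambda^2)$.

By (12) and the definition of $\omega$,
$$\tau_{k+1}-\tau_k-\lambda=\Big(1-\frac{\mu}{n\lambda}\Big)(\tau_k-\tau_{k-1}-\lambda)+O(\kappa).$$
Since $\mu/(n\lambda)\ge\theta^2/n^2$, the absolute value of the right side is at most
$$\theta^9-\theta^{11}/n^2+O(\theta^{12})\le\theta^9.$$

**Step 4: synchronization.** By (11), agent 1 stays at $k$ until at least $\tau_{k+1}+\mu-2\kappa$, which is later than $\tau_{k+1}+\kappa$.

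At time $\tau_{k+1}$, the runners' values $\ell_j(k)$ differ by at most $\kappa$. By (10), every runner then has
$$L_j\ge-(1-\theta)\kappa-O(\lambda^2).$$
Each $L_j$ is nondecreasing on $I$. While agent 1 plays $k$, its slope is at least $1-\theta+(n-1)\theta$.

If $n\ge2$, this slope is at least $1$. So, from time $\tau_{k+1}+\kappa$ onward,
$$L_j\ge\theta\kappa-O(\lambda^2)=\theta^{13}-O(\theta^{14}).$$
If $n=1$, the only runner starts from $L_j=O(\lambda^2)$, and the same bound holds. All runners therefore play $k+1$ from $\tau_{k+1}+\kappa$ to the end of $I$. By (11), agent 1 does so from $\tau_{k+1}+\mu+2\kappa$. Since $\tau_{k+1}+\lambda/2\in I$, this proves H(k+1).

**Step 5: the payoffs.** By induction, the estimates above hold at every $\tau\ge0$. By (7), each of $A_d(x)$ and $B^j_d(x)$ equals
$$\sum_cm_1(c)F_1(c)^{N-1}+O(\lambda)=\int_0^1y^{N-1}dy+O(\lambda)=\frac1N+O(\lambda),$$
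where for $B_d^j$ the sum is taken with agent $j$ in place of agent 1. Every best response lies in $\{k,k+1\}$. At these two actions, $U_1=N+O(\theta)$ and $U_j=1+O(\lambda)$. ∎
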